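# The Exact Smoothness Threshold for Local Scoring Rules on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takasu, Yano and Komaki constructed strictly proper local scoring rules on spheres that need no normalizing constant, assuming twice continuously differentiable densities. We determine how far this assumption can be lowered. Their construction extends to densities with Lipschitz gradient and, under a growth condition, to bounded log-densities with integrable second derivatives. For every weaker modulus of continuity of the gradient, the logarithmic score is essentially the only proper local rule, so the normalizing constant cannot be avoided. Here a local rule may depend arbitrarily on the germ of the density: no finite order, continuity or measurability in the density is assumed. In the same generality, we find all orthogonally-invariant homogeneous proper local rules at the threshold.

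## 1 Introduction

Let
$$\mathcal X:=\{x\in\mathbb R^{n+1}:|x|=1\},\qquad n\ge1,$$
and let $\mu$ be the uniform probability measure on $\mathcal X$. Many models on $\mathcal X$, such as the Fisher–Bingham family, have intractable normalizing constants. They can be fitted by minimizing the empirical mean of a strictly proper scoring rule $S(x,Q)$ that is local and homogeneous. Such a rule reads the density $q$ only in an arbitrarily small neighbourhood of $x$, and only up to a constant factor.

Takasu, Yano and Komaki [19, Theorem 1] obtained such a rule $S_f$ from each sufficiently smooth, strictly concave function $f$, for models with positive $C^2$ densities. The formula for $S_f$ does not involve the model, so the rule is strictly proper on the whole class of these densities. We ask on which larger classes a rule with these properties exists.

The first such rule is due to Hyvärinen [10]; for manifolds, see [7, 11]. Bernardo [2] showed that a smooth proper rule depending only on $x$ and $q(x)$ is logarithmic. On the real line, Parry, Dawid and Lauritzen [14] studied smooth functions of finitely many derivatives of $q$. They split the solutions of the stationarity equation into a logarithmic and a homogeneous part, and excluded odd orders. Ehm and Gneiting [9] characterized the smooth rules of order two on the line. Multivariate constructions are given in [8, 13, 17], and Nagai and Yano [12] extend the construction of [19] to general linear operators. A recent survey is [20].

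These characterizations begin with a smooth formula of finite order. They leave open whether rough densities can be scored through other local quantities, such as limits of difference quotients or local oscillations.

In this paper, we show that they cannot, and we locate the threshold exactly. Consider the positive densities whose gradient has modulus of continuity $O(\omega)$. A strictly proper, local and homogeneous rule exists on this class if and only if $\omega(r)=O(r)$. For every other $\omega$, Bernardo's conclusion holds for all local rules. In each Sobolev scale, the threshold is exactly two derivatives. The existence statement is an integration by parts as in [19]; the main work is the impossibility statement. We also replace the sufficient conditions for invariant rules in [19, Theorem 2] by a necessary and sufficient one.

Two of our devices have precedents. Gluing infinitely many small perturbations is the method of Peetre's theorem [15] and of its nonlinear version [18]. Composing a function with staircase or folding maps is familiar from the study of local energy forms [4, 16].

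Section 2 gives definitions and two lemmas. Section 3 proves the threshold theorem, Section 4 treats invariant rules, and Section 5 concludes. Appendix A contains the deferred proofs.

## 2 Preparation

### 2.1 Function spaces on unit spheres

The symbols $\nabla$, $\operatorname{div}$ and $\Delta$ denote the Riemannian operators on $\mathcal X$, and $T\mathcal X=\{(x,z)\in\mathcal X\times\mathbb R^{n+1}:z\perp x\}$. Integrals are taken with respect to $\mu$ unless indicated otherwise. Equalities between integrable functions hold almost everywhere.

For a linear space $E$ of bounded functions, put $E_+=\{e^u:u\in E\}$. Let $\mathcal P(E)$ be the set of distributions with density in $E_+$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. The Banach algebra $C^{1,\omega}$ consists of the $C^1$ functions with $|\nabla u(x)-\nabla u(y)|\le C\omega(|x-y|)$. Since $\omega(r)/r$ is nonincreasing, there are two cases. Either $\omega(r)=O(r)$ and $C^{1,\omega}=C^{1,1}$, or $\omega(r)/r\to\infty$ as $r\to0$. In the second case we call $\omega$ *rough*.

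Concavity and monotonicity give $\min\{1,d/r\}\le\omega(d)/\omega(r)$. Hence, for $0<r\le1$,
$$\|w\|_{C^1}\le a,\quad \|w\|_{C^2}\le a/r\quad\Longrightarrow\quad \|w\|_{C^{1,\omega}}\le Ca/\omega(r).\tag{1}$$

### 2.2 Local scoring rules and divergence functions

**Definition 1.** A *scoring rule* on $\mathcal M\subset\mathcal P(L^\infty)$ assigns to each $Q\in\mathcal M$ a function $S(\cdot,Q)\in L^1(\mu)$, also written $S(q)$. It is *proper* if
$$d_S(P,Q):=\int p\{S(q)-S(p)\}\ge0\qquad(P,Q\in\mathcal M),$$
and *strictly proper* if equality holds only for $P=Q$. It is *local* if $S(p)=S(q)$ on every open set on which $p=q$. A local rule is *homogeneous* if $S(p)=S(q)$ on every open set on which $p/q$ is constant.

No regularity of the map $Q\mapsto S(\cdot,Q)$ is required. Integrability is automatic for a strictly proper rule whose expected scores exist in $[-\infty,\infty]$. Indeed, our densities are mutually comparable, so whether $\int pS(q)$ is finite, $+\infty$ or $-\infty$ does not depend on $p$. For $p\ne q$, the inequalities $\int qS(q)<\int qS(p)$ and $\int pS(p)<\int pS(q)$ exclude the infinite values.

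The next two rules are strictly proper on all of $\mathcal P(L^\infty)$.

**Example 1.** The logarithmic score $-\log q(x)$ is local but not homogeneous.

**Example 2** (conditional noise-contrastive estimation [5])**.** For $\delta>0$, the rule
$$S(x,Q)=\int_{|y-x|<\delta}\log\{1+q(y)/q(x)\}\,\mathrm d\mu(y)$$
needs no normalizing constant. It is not local, because it reads $q$ on a ball of fixed radius.

### 2.3 Unnormalized densities and regular points

In this subsection, $E$ is $C^{1,\omega}$ or $C^2$, and $S$ is a proper local rule on $\mathcal P(E)$. Near any point, a function $q\in E_+$ agrees with a probability density in $E_+$. Using a finite cover, we can therefore extend $S$ uniquely to a local map $E_+\to L^1$.

Put $H(q)=\int qS(q)$. For probability densities $p$ and $q$, propriety reads
$$H(p)\le H(q)+\int(p-q)S(q).\tag{2}$$
Locality implies, whenever all four arguments lie in $E_+$,
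$$H(q+w)-H(q)=H(q'+w)-H(q')\quad\text{if }q=q'\text{ near }\operatorname{supp}w.\tag{3}$$

The first lemma is a counterpart, without smoothness, of the splitting in [14]. It is proved in Appendix A.1.

**Lemma 1.** There is $\lambda\in\mathbb R$ such that
$$S_0(q):=S(q)+\lambda\log q,\qquad H_0(q):=\int qS_0(q),\qquad D(p,q):=\int pS_0(q)-H_0(p)$$
have the following properties.

(a) For each $R>1$ there are $\rho,C>0$ such that
$$D(p,q)\ge-C\int(p-q)^2\tag{4}$$
whenever $p,q\in E_+$ take values in $[1/R,R]$ and $p-q$ is supported in a ball of radius $\rho$.

(b) $H_0(cq)=cH_0(q)$ for all $c>0$ and $q\in E_+$.

The map $S_0$ is local, so (3) also holds for $H_0$. If $S$ is homogeneous, (b) forces $\lambda=0$.

Call $x$ *regular for* $q\in E_+$ if there is an open set $U\ni x$ such that $\int_U|S_0(p)|$ is bounded as $p$ ranges over some $E$-neighbourhood of $q$. Otherwise call $x$ *singular for* $q$. The regular pairs $(x,q)$ form an open set.

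**Lemma 2.** (a) A point $x$ is regular for $q$ if and only if there are an open set $U\ni x$ and $\delta,L>0$ such that
$$|H_0(p)-H_0(p')|\le L\|p-p'\|_\infty\tag{5}$$
whenever $p,p'$ are within distance $\delta$ of $q$ in $E$ and $\operatorname{supp}(p-p')\subset U$.

(b) If $q'/q$ is constant near $x$, then $x$ is regular for both $q$ and $q'$ or for neither.

(c) Each $q\in E_+$ has only finitely many singular points.

*Proof.* (a) Shrink $U$ and $\delta$ so that (4) applies. It gives
$$H_0(p')-H_0(p)\le\int(p'-p)S_0(p)+C\|p'-p\|_\infty^2 .$$
Together with the same inequality for the reversed pair, this yields (5) at a regular point. Conversely, assume (5), take $p'=p+tw$ with $w\in C_c^\infty(U)$, and let $t\downarrow0$. We obtain $\int wS_0(p)\ge-L\|w\|_\infty$, and so $\int_U|S_0(p)|\le L$.

(b) Suppose that $q'=cq$ on $U$. For $p$ near $q'$, put $\tilde p=q+(p-q')/c$, so that $c\tilde p=p$ on $U$. If $\operatorname{supp}(p-p')\subset U$, then (3) and Lemma 1(b) give $H_0(p)-H_0(p')=c\{H_0(\tilde p)-H_0(\tilde p')\}$. Now apply (a).

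(c) Otherwise there are singular points $x_j$ and smooth cutoffs $\chi_j$ with disjoint supports, with $\chi_j=1$ on an open set $U_j\ni x_j$. Choose $p_j\ge q/2$ such that $\|\chi_j(p_j-q)\|_E\le2^{-j}$ and $\int_{U_j}|S_0(p_j)|>1$. Then $q^*=q+\sum_j\chi_j(p_j-q)$ belongs to $E_+$. By locality $S_0(q^*)$ is not integrable, a contradiction. □

## 3 The smoothness threshold on unit spheres

Let $f:T\mathcal X\to\mathbb R$ be concave and differentiable in $z$, with gradient $\nabla_2f$ in that variable. Write $u=\log q$ and $Y_q(x)=\nabla_2f(x,\nabla u(x))$. The rule and the divergence of [19, equations (10) and (5)] are
$$S_f(q)=f(x,\nabla u)-\langle\nabla u,Y_q\rangle-\operatorname{div}Y_q,\tag{6}$$
$$d_f(P,Q)=\int p\,\bigl\{f(x,\nabla u)-f(x,\nabla\log p)+\langle\nabla\log p-\nabla u,Y_q\rangle\bigr\}.$$
We interpret $\operatorname{div}Y_q$ in the sense of distributions.

**Theorem 1.** (i) *Let $f$ be continuous, and concave and differentiable in $z$, with $\nabla_2f$ locally Lipschitz on $T\mathcal X$. Then $S_f$ is a proper, local and homogeneous rule on $\mathcal P(C^{1,1})$, and $d_{S_f}=d_f$. The same holds on $\mathcal P(W^{2,1}\cap L^\infty)$ if*
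$$|\nabla_2f(x,z)-\nabla_2f(x',z')|\le C|z-z'|+C(1+|z|+|z'|)|x-x'|.\tag{7}$$
*In both cases, $S_f$ is strictly proper if $f$ is strictly concave in $z$.*

(ii) *Let $\omega$ be rough, and let $\mathcal P(C^{1,\omega})\subset\mathcal M\subset\mathcal P(L^\infty)$. A local scoring rule on $\mathcal M$ is proper if and only if*
$$S(x,Q)=-\lambda\log q(x)+h(x)\qquad(Q\in\mathcal M)$$
*for some $\lambda\ge0$ and $h\in L^1(\mu)$. In particular, a proper, local and homogeneous rule on $\mathcal M$ does not depend on $Q$.*

Part (ii) rests on the following estimate, which we prove after the theorem.

**Lemma 3.** In the setting of Section 2.3, let $x$ be regular for $q_0$. Take a ball $U\ni x$ and $\delta>0$ as in Lemma 2(a), small enough that (4) also applies. If $\|q-q_0\|_E<\delta$ and $v\in C_c^\infty(U)$, then
$$D(q(1+tv),q)=o(t)\qquad(t\to0).$$
If $E=C^{1,\omega}$ with $\omega$ rough, the left-hand side is $o(t^2)$.

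*Proof of Theorem 1.* (i) If $u\in C^{1,1}$, then $Y_q$ is Lipschitz and $S_f(q)$ is bounded.

Suppose instead that $u\in W^{2,1}\cap L^\infty$ and that (7) holds. The heat regularizations $u_t$ satisfy
$$\int|\nabla u_t|^2=-\int u_t\Delta u_t\le\|u\|_\infty\|\Delta u\|_1,$$
so $\nabla u\in L^2$. Condition (7) gives $|f|\le C(1+|z|^2)$ and $|\nabla_2f|\le C(1+|z|)$. Applied along almost every coordinate line, it also gives $Y_q\in W^{1,1}$. Thus $Y_q\in L^2$ and $S_f(q)\in L^1$.

In both cases, every density $p$ in the class lies in $W^{1,2}\cap L^\infty$. Regularizing $p$ yields $\int p\operatorname{div}Y_q=-\int\langle\nabla p,Y_q\rangle$. Therefore
$$\int pS_f(q)=\int p\,\{f(x,\nabla u)+\langle\nabla\log p-\nabla u,Y_q\rangle\},\tag{8}$$
and $d_{S_f}=d_f\ge0$. For strictly concave $f$, equality forces $\nabla\log p=\nabla\log q$, hence $P=Q$. Locality and homogeneity follow from (6).

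(ii) The displayed rules are proper. Conversely, let $S$ be proper and local. Restrict it to $\mathcal P(E)$ with $E=C^{1,\omega}$, and take $\lambda$, $S_0$ and $H_0$ from Lemma 1.

*Step 1: near a regular pair, $S_0$ does not depend on the density.* Let $q_0$ be smooth and let $x$ be regular for $q_0$. With $U$ and $\delta$ as in Lemma 3, put
$$\mathcal K=\{q_0+w:\ w\in C_c^\infty(U),\ \|w\|_E<\delta\}.$$
For $q\in\mathcal K$ and $w\in C^\infty_c(U)$, Lemma 3 with $v=w/q$ gives
$$H_0(q+tw)=H_0(q)+t\int wS_0(q)+o(t^2).$$
By Schwarz's theorem, a continuous function on an interval whose symmetric second derivative vanishes everywhere is affine. Hence $H_0$ is affine on every segment in the convex set $\mathcal K$, and so on $\mathcal K$. Its directional derivative $\int wS_0(q)$ is then independent of $q\in\mathcal K$. Since $w$ is arbitrary,
$$S_0(q)=S_0(q_0)\ \text{ on }U\qquad(q\in\mathcal K).\tag{9}$$

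*Step 2: almost every point is regular along a whole path.* Fix $u\in C^\infty$, and consider the compact set
$$Z=\{(x,t)\in\mathcal X\times[0,1]:\ x\text{ is singular for }e^{tu}\}.$$
We claim that for each $(x_0,t_0)\in Z$ and $\varepsilon>0$,
$$|x-x_0|\le\varepsilon|t-t_0|\quad\text{for all }(x,t)\in Z\text{ sufficiently close to }(x_0,t_0).\tag{10}$$

If not, there are $(x_j,t_j)\to(x_0,t_0)$ in $Z$ with $\rho_j:=|x_j-x_0|>0$ and $|t_j-t_0|\le C\rho_j$. Let $\chi_j$ equal $1$ near $x_j$ and be supported within distance $\rho_j/4$ of $x_j$, with $\|\chi_j\|_{C^k}\le C\rho_j^{-k}$ for $k\le2$. Put
$$w_j=(t_j-t_0)\,\chi_j\,\{u-u(x_j)\}.$$
Then $\|w_j\|_{C^1}\le C\rho_j$ and $\|w_j\|_{C^2}\le C$. By (1), $\|w_j\|_E\le C\rho_j/\omega(\rho_j)\to0$. Pass to a subsequence with disjoint supports and summable norms. The function $\exp(t_0u+\sum_jw_j)\in E_+$ is proportional to $e^{t_ju}$ near $x_j$. By Lemma 2(b), every $x_j$ is singular for it. This contradicts Lemma 2(c) and proves (10).

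Apply (10) with $\varepsilon=1$. For each integer $m$, take the points of $Z$ for which it holds within distance $1/m$, and split them into finitely many sets of diameter less than $1/m$. This writes $Z$ as a countable union of graphs $\{(\xi(t),t):t\in A\}$ with $\xi$ Lipschitz.

Extend each $\xi$ to a Lipschitz curve in $\mathbb R^{n+1}$. By (10), $\xi'=0$ at every non-isolated point of $A$ at which $\xi'$ exists. The area formula shows that $\xi(A)$ has one-dimensional Hausdorff measure zero. Thus the projection $N$ of $Z$ to $\mathcal X$ is a compact $\mu$-null set.

*Step 3: smooth densities.* Let $x\notin N$ and $t\in[0,1]$. Apply (9) with $q_0=e^{tu}$ and $q=e^{tu+s\chi u}$, where $\chi\in C_c^\infty(U)$ equals $1$ near $x$. By locality, $S_0(e^{(t+s)u})=S_0(e^{tu})$ on a fixed neighbourhood of $x$ for all small $|s|$.

Compactness of $[0,1]$ gives $S_0(e^u)=S_0(1)$ near $x$. Countably many such neighbourhoods cover $\mathcal X\setminus N$. With $h=S_0(1)$, we conclude that $S(q)=-\lambda\log q+h$ for every smooth positive density $q$. Propriety forces $\lambda\ge0$.

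*Step 4: all densities.* Let $Q\in\mathcal M$, and put
$$J(p)=\int p\,\{S(q)+\lambda\log p-h\}.$$
Propriety gives $J(p)\ge0$ for smooth positive densities $p$. Every density of $\mathcal P(L^\infty)$ is an almost everywhere limit of smooth densities with uniformly bounded logarithms, so $J\ge0$ on that class.

Approximate $q$ in this way by $q_j$. Passing to the limit in $\int qS(q)\le\int qS(q_j)$ gives $J(q)\le0$. Thus $q$ minimizes $J$. Varying $q$ in bounded directions of mean zero shows that $S(q)+\lambda\log q-h$ is constant, and the constant is $J(q)=0$.

Finally, a rule of this form is homogeneous only if $\lambda=0$. □

*Proof of Lemma 3.* We replace $1+tv$ by a staircase and then fold the staircase. Folding makes the perturbation uniformly small while preserving the cost of its steps. Throughout, $0<r<1$, $|t|$ is small, and constants do not depend on $r$ or $t$.

For a smooth positive function $\psi$ of one variable, write $D[\psi]=D(q\psi(v),q)$. By Lemma 1(b), $D[c\psi]=cD[\psi]$ and $D[c]=0$ for constants $c>0$.

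Suppose that $\psi=c$ near a point $s_0$. Let $\psi_-$ equal $\psi$ to the left of $s_0$ and $c$ to the right, and define $\psi_+$ symmetrically. Identity (3) for $H_0$, with $w=q\{\psi_+(v)-c\}$, gives $D[\psi]=D[\psi_-]+D[\psi_+]$.

Cover the range of $v$ by $O(1/r)$ consecutive intervals $I_j=[jr,(j+1)r]$. Only these intervals matter below. If $\psi$ is constant near each point of $r\mathbb Z$, its $j$th *step* $\psi^{(j)}$ is the continuous function equal to $\psi$ on $I_j$ and constant on either side. Iterating the last identity gives
$$D[\psi]=\sum_jD[\psi^{(j)}].\tag{11}$$

Fix a smooth nondecreasing function $\eta$ that vanishes near $0$ and satisfies $\eta(s+1)=\eta(s)+1$. Define the staircase
$$\psi_0(s)=1+tr\,\eta(s/r).$$
For $i=1,2$, define its folds by
$$\tilde\psi_i(jr+s)=\tilde\psi_i((j+2)r-s)=\frac{\psi_0(jr+s)}{\psi_0(jr)}\qquad(0\le s\le r,\ \ j\equiv i \bmod 2),$$
and put $\psi_i=\tilde\psi_i/\tilde\psi_i(0)$. The functions $\psi_0,\psi_1,\psi_2$ are smooth, constant near the grid points, and equal to $1$ at $0$. Their first derivatives are $O(|t|)$ and their second derivatives are $O(|t|/r)$. Moreover,
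$$|\psi_0(s)-1-ts|+|\psi_1(s)-1|+|\psi_2(s)-1|\le C|t|r.\tag{12}$$
By (1), reading $\omega(r)=r$ when $E=C^2$,
$$\|q\psi_i(v)-q\|_E\le C|t|/\omega(r)\qquad(i=0,1,2).$$
Hence there is a constant $M_0$ such that all these functions lie within $\delta$ of $q_0$ when $\omega(r)\ge M_0|t|$. Assume this inequality. Then (5) and (12) give
$$|D(q(1+tv),q)-D[\psi_0]|+|D[\psi_1]|+|D[\psi_2]|\le C|t|r.\tag{13}$$

Each step of each $\psi_i$, divided by its value at $0$, is within $C|t|r$ of $1$ and changes $q$ only on $\operatorname{supp}v$. By (4),
$$D[\psi_i^{(j)}]\ge-Ct^2r^2 .$$
For $i=1,2$ and $j\equiv i \bmod 2$, the step $\psi_i^{(j)}$ equals $\psi_0^{(j)}$ times a constant in $[1/2,2]$. Summing over the $O(1/r)$ steps by (11), we obtain
$$|D[\psi_0]|\le\sum_j|D[\psi_0^{(j)}]|\le2D[\psi_1]+2D[\psi_2]+Ct^2r.$$
With (13), this proves
$$|D(q(1+tv),q)|\le C|t|r\qquad\text{whenever }\omega(r)\ge M_0|t|.$$

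Letting $t\to0$ and then $r\to0$ gives the first assertion. For rough $\omega$, choose $r$ with $\omega(r)=M_0|t|$. Then $r/|t|=M_0r/\omega(r)\to0$, which gives the second. □

**Corollary 1.** *A strictly proper, local and homogeneous rule exists*

(a) *on $\mathcal P(C^{1,\omega})$ if and only if $\omega(r)=O(r)$;*

(b) *on $\mathcal P(W^{s,b}\cap L^\infty)$, where $s>0$ and $1\le b\le\infty$, if and only if $s\ge2$.*

*Proof.* For existence, take $f(x,z)=-|z|^2$, which satisfies (7), and note that $W^{s,b}\subset W^{2,1}$ for $s\ge2$. Nonexistence follows from Theorem 1(ii), since for $s<2$ the space $W^{s,b}$ contains $C^{1,\beta}$ for some $\beta<1$. □

**Example 3.** Let $\vartheta(x)$ be the geodesic distance from a pole, and let $\kappa>0$. The densities proportional to $e^{-\kappa\vartheta}$ and $e^{-\kappa\vartheta^2}$ are not $C^1$. Their second derivatives grow at most like the inverse distance to the poles. For $n\ge2$ they therefore belong to $\mathcal P(W^{2,1}\cap L^\infty)$, and Theorem 1(i) covers them.

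## 4 Orthogonally-invariant scoring rules at the threshold

A rule is *orthogonally-invariant* if $S(q\circ O)=S(q)\circ O$ for every orthogonal matrix $O$. In the next two lemmas, $S$ is a proper, local, homogeneous and orthogonally-invariant rule on $\mathcal P(C^2)$. Thus $S_0=S$ and $H_0=H$, and (2) holds on all of $C^2_+$.

**Lemma 4.** The norm $\|S(q)\|_1$ is locally bounded on $C^2_+$, and $H$ is continuous there. For $q\in C^2_+$ and smooth $v$, the function $t\mapsto H(q(1+tv))$ has derivative $\int qvS(q)$ at $0$.

*Proof.* It suffices to exclude singular points. Local boundedness then follows from compactness of $\mathcal X$, and continuity from (2). The last assertion follows from Lemma 3, a partition of unity, and the convexity and nonnegativity of $D(\cdot,q)$.

Suppose that $x_0$ is singular for $e^u$. For $y\perp x_0$, put
$$O_y=\exp(yx_0^\top-x_0y^\top),\qquad \Gamma_u(y)=\nabla(u\circ O_y)(x_0)=O_y^\top\nabla u(O_yx_0).$$
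The map $\Gamma_u$ is $C^1$, and its derivative at $0$ is the Hessian $M$ of $u$ at $x_0$.

First suppose that $My=0$ for a unit vector $y$. Put $x_j=O_{y/j}x_0$ and $u_j=u\circ O_{y/j}^{-1}+c_j$, with $c_j$ chosen so that $u_j(x_j)=u(x_j)$. By invariance, $x_j$ is singular for $e^{u_j}$. Also $u_j\to u$ in $C^2$, and
$$|\nabla(u_j-u)(x_j)|=|\Gamma_u(0)-\Gamma_u(y/j)|=o(1/j).$$
For cutoffs $\chi_j$ at scale $1/(4j)$ around $x_j$, Taylor's formula gives $\chi_j(u_j-u)\to0$ in $C^2$. Add to $u$ a subsequence of these functions with disjoint supports and summable norms. The result has infinitely many singular points, contrary to Lemma 2(c).

Now suppose that $M$ is invertible. Choose $u_j\to u$ in $C^2$ with $\int_{|x-x_0|<1/j}|S(e^{u_j})|>1$. Since $\Gamma_{u_j}\to\Gamma_u$ in $C^1$ near $0$, the inverse function theorem gives $y_j\to0$ with $\Gamma_{u_j}(y_j)=\Gamma_u(0)$ for large $j$. For suitable constants $c_j$, the functions $\tilde u_j=u_j\circ O_{y_j}+c_j$ tend to $u$ in $C^2$ and have the same value and gradient as $u$ at $x_0$.

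By invariance, the integral of $|S(e^{\tilde u_j})|$ exceeds $1$ over an annulus $a_j<|x-x_0|<b_j$, where $0<a_j<b_j\to0$. Let $\chi_j$ equal $1$ on this annulus and vanish outside $a_j/2<|x-x_0|<2b_j$, with $|\nabla^k\chi_j|\le C|x-x_0|^{-k}$ for $k\le2$. Taylor's formula gives
$$\|\chi_j(\tilde u_j-u)\|_{C^2}\le C\|\tilde u_j-u\|_{C^2}\to0.$$
Gluing a subsequence as before produces a $C^2$ density whose score is not integrable, a contradiction. □

**Lemma 5.** There are smooth functions $f_\varepsilon:T\mathcal X\to\mathbb R$, concave in $z$, such that
$$\int qf_\varepsilon(x,\nabla\log q)\to H(q)\qquad(\varepsilon\to0)$$
for every smooth positive $q$, uniformly on the orbit $\{q\circ O\}$.

The proof is in Appendices A.2 and A.3. The two lemmas lead to the classification.

**Theorem 2.** *Let $\mathcal M$ be $\mathcal P(C^2)$ or $\mathcal P(C^{1,1})$. A scoring rule on $\mathcal M$ is proper, local, homogeneous and orthogonally-invariant if and only if it equals $S_f$ with $f(x,z)=g(|z|)$, where $g:\mathbb R\to\mathbb R$ is even and concave and has a locally Lipschitz derivative. It is strictly proper if and only if $g$ is strictly concave.*

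*Proof.* For such $g$, the function $g(|z|)$ is concave with locally Lipschitz gradient, and it is strictly concave if $g$ is. Both sufficiency statements follow from Theorem 1(i) and (6).

For necessity, apply Lemmas 4 and 5 to the restriction of $S$ to $\mathcal P(C^2)$. Let $\vartheta=\arccos x^{n+1}$, and call $\{\pi/3<\vartheta<2\pi/3\}$ the *band*. For $a\in\mathbb R$, let $u_a$ be a smooth function equal to $a\vartheta$ near the closed band.

The average of $f_\varepsilon(Ox,Oz)$ over the orthogonal group has the form $g_\varepsilon(|z|)$, with $g_\varepsilon$ even and concave. Since $H$ is invariant, $\int qg_\varepsilon(|\nabla\log q|)\to H(q)$. Taking $q=1$ shows that $g_\varepsilon(0)$ converges. Taking $q=e^{u_a}$ and using $g_\varepsilon\le g_\varepsilon(0)$ shows that $g_\varepsilon(a)$ stays bounded. A subsequence thus converges locally uniformly to an even concave function $g$. With $f(x,z)=g(|z|)$,
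$$H(q)=H_f(q):=\int qf(x,\nabla\log q)\qquad(q\in C^\infty_+).$$

Take $q=e^{u_a}$ and a nonzero smooth $v=V(\vartheta)$ supported in the band. The one-sided derivatives of $H(q(1+tv))$ at $0$ differ by $\{g'_-(a)-g'_+(a)\}\int q|V'(\vartheta)|$. By Lemma 4, $g$ is differentiable, hence $C^1$.

The derivative of $H_f$ at $q\in C^1_+$ in the direction $p$ is now the right-hand side of (8). Denote it by $\ell_q(p)$. Lemma 4 gives $\int pS(q)=\ell_q(p)$ for smooth $q$ and smooth $p$, and so for $p\in C^1$.

For any $Q\in\mathcal M$, choose smooth $q_j\to q$ in $C^1$. Then $\int qS(q)\le\ell_{q_j}(q)\to H_f(q)$. On the other hand, $\int pS(q)\ge H_f(p)$ for smooth positive $p$, and so for all $p\in C^1_+$. Thus $p=q$ minimizes $\int pS(q)-H_f(p)$. Differentiating gives $\int pS(q)=\ell_q(p)$, which says that $S=S_f$.

We next show that $g'$ is Lipschitz near any given $a$. If $u=U(\vartheta)$ on the band, then there, in the sense of distributions,
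$$\operatorname{div}Y_q=(g'\circ U')'+(n-1)\cot\vartheta\;g'\circ U' .$$
By Lemma 4, the total variation of $g'\circ U'$ over $(\pi/3,2\pi/3)$ is at most some $L$ for all such $u$ in a $C^2$-neighbourhood of $u_a$.

Fix a small $\delta>0$. For $a-\delta^2<a_1<a_2<a+\delta^2$, put $d=a_2-a_1$ and
$$U'(\vartheta)=\frac{a_1+a_2}2+\frac d2\sin\frac{\delta\vartheta}d .$$
Using a fixed cutoff outside the band, we realize this by a function $u$ with $\|u-u_a\|_{C^2}\le C\delta$. The function $U'$ passes between $a_1$ and $a_2$ at least $\delta/(6d)$ times. Hence $|g'(a_2)-g'(a_1)|\le6Ld/\delta$.

Finally, if $g$ is not strictly concave, it is affine near some $a>0$. Adding to $u_a$ a small nonzero smooth function of $\vartheta$ supported in the band gives two distinct distributions with $d_f=0$. □

**Example 4.** The experiments in [19] use $f=-|z|^{2k}$ with $k\ge1/2$. For $k\ge1$, this gives a strictly proper rule on $\mathcal P(C^{1,1})$. For $1/2<k<1$, there is a positive $C^2$ density for which (6) is not an integrable function. Otherwise (8) would make $S_f$ proper, and the variation argument above would make $g'$ Lipschitz at $0$.

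## 5 Conclusion

The construction of [19] works down to Lipschitz gradients and, for suitable $f$, to bounded log-densities with two integrable derivatives. Below these thresholds, every proper local rule is logarithmic. On the classes $C^2$ and $C^{1,1}$, the invariant homogeneous proper local rules are exactly those generated by even concave functions with locally Lipschitz derivative. These statements concern rules that are proper on a whole smoothness class; they do not exclude rules designed for one particular rough parametric family.

## Appendix A

### A.1 Proof of Lemma 1

To use (2) for a perturbation that changes the total mass, we compensate in a fixed small ball $B$. Let $w$ be smooth and supported in the interior of $B$, with $\int w=1$. Put
$$K(t)=H(1+tw),\qquad b(t)=\int wS(1+tw).$$

We first show that $K$ and $b$ are bounded near $0$. Let $\chi$ be a smooth cutoff supported in $B$ and equal to $1$ near $\operatorname{supp}w$. Let $w_1,w_2$ be smooth functions of integral one, supported in two further disjoint balls. By (2), the function
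$$(t,a,a')\mapsto H\Bigl(1+t(w-w_1)+a(w-w_2)+a'\bigl(\chi-w_2\textstyle\int\chi\bigr)\Bigr)$$
is finite and concave near $0\in\mathbb R^3$, so its supergradients are locally bounded. At $(t,0,0)$, the supergradient supplied by (2) has second and third components $b(t)$ and $\int\chi S(1+tw)$, up to additive constants. Since
$$K(t)=tb(t)+\int\chi S(1+tw)+\int(1-\chi)S(1),$$
both $K$ and $b$ are bounded on $[-2\tau,2\tau]$ for some small $\tau>0$.

Choose $C_1$ so large that $K(t)+C_1t^2$ has a minimizing sequence $(t_k)$ for this interval lying in $[-\tau,\tau]$. Along a subsequence, $b(t_k)+2C_1t_k$ converges to a number $\lambda$. For $|m|\le\tau$,
$$K(t_k-m)-K(t_k)\ge2C_1t_km-C_1m^2-o(1).\tag{14}$$

Let $p,q$ be as in (a), and put $m=\int(p-q)$. Suppose that the double of the ball supporting $p-q$ does not meet $B$. If $\rho$ is small in terms of $R$, then $|m|\le\tau$. There is also a probability density $q_k\in E_+$ equal to $q$ near $\operatorname{supp}(p-q)$ and to $1+t_kw$ near $\operatorname{supp}w$, because these prescribed pieces have total mass less than $1/2$.

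Apply (2) to the probability densities $q_k+(p-q)-mw$ and $q_k$. By (3) and locality,
$$H(p)-H(q)+K(t_k-m)-K(t_k)\le\int(p-q)S(q)-m\,b(t_k).$$
Using (14) and letting $k\to\infty$, we obtain
$$H(p)-H(q)\le\int(p-q)\{S(q)-\lambda\}+C_1m^2.\tag{15}$$

Repeat the construction with the antipodal ball $-B$, obtaining a number $\lambda'$. Let $\phi$ be a smooth function of integral one with small support away from both balls. By (15), for large $C$ the function $H(1+s\phi)-Cs^2$ is concave near $0$, and at each point it has two supergradients differing by $\lambda-\lambda'$. It is differentiable somewhere, so $\lambda=\lambda'$.

Every sufficiently small ball avoids $B$ or $-B$. Thus (15) holds, after enlarging $C_1$, for all pairs in (a). Taylor's formula gives
$$\lambda\int(p\log p-q\log q)\le\lambda\int(p-q)(1+\log q)+C\int(p-q)^2 .$$
Adding this to (15) and using $m^2\le\int(p-q)^2$ proves (a).

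For (b), fix $q$ and a sufficiently fine smooth partition of unity $\chi_1,\dots,\chi_N$. For $a\in(1/2,2)^N$, put $q_a=q\sum_ia_i\chi_i$ and $F(a)=H_0(q_a)$. By (a), $F(a)-C|a|^2$ is concave in each variable separately. A finite separately concave function is locally Lipschitz [6, Theorem 2.31].

At points of differentiability, (4) gives $\partial_iF=\int\chi_iqS_0(q_a)$. Hence $\sum_ia_i\partial_iF=F$ almost everywhere. Integrating along almost every ray and using continuity shows that $F$ is homogeneous of degree one. This proves (b) for $1/2<c<2$, and iteration gives all $c>0$. □

### A.2 Proof of Lemma 5: approximation by smooth rules of order two

We construct proper homogeneous rules $S_\varepsilon$ on smooth densities such that $S_\varepsilon(e^u)(x)$ is a smooth function of the two-jet $j^2u(x)$. The two-jet consists of $x$ and the derivatives of $u$ of order at most two at $x$.

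*A pointwise version.* Let $R(u,x)$ be the upper limit, as $m\to\infty$, of the averages of $e^uS(e^u)$ over the balls of radius $1/m$ about $x$. Set it to $0$ if that limit is infinite. Then $R(u,\cdot)=e^uS(e^u)$ almost everywhere, $R(u+c,x)=e^cR(u,x)$, and $R(u,x)$ depends only on the germ of $u$ at $x$.

By Lemma 4, for smooth $v$ the map $u\mapsto\int ve^uS(e^u)$ is a pointwise limit of continuous functions on $C^2$. The averages are therefore Borel in $u$ and continuous in $x$. Hence $R$ is Borel on $C^2\times\mathcal X$.

*Gaussian averaging.* Choose $2<\beta<s-n/2<3$ and $2\le b<\infty$ with $\beta-n/b>2$. The Bessel potential space $\mathbb B=H^{\beta,b}$ embeds compactly in $C^2$.

Let $\gamma$ be the law of the centred Gaussian field $W$ with covariance $(1-\Delta)^{-s}$. Since $s-\beta>n/2$, the field $(1-\Delta)^{\beta/2}W$ has finite, constant pointwise variance. Thus $\gamma$ is a measure on $\mathbb B$, with Cameron–Martin space $H^s$.

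We use two standard facts [3]: balls about $0$ have positive $\gamma$-measure, and the translate of $\gamma$ by $h$ tends to $\gamma$ in total variation as $h\to0$ in $H^s$. By approximation with bounded continuous functions, the second fact gives
$$\Phi(\cdot+h)\to\Phi\ \text{ in }L^1(\gamma)\qquad(h\to0\text{ in }H^s)\tag{16}$$
for every bounded Borel function $\Phi$.

Let smooth functions $u,u'$ have the same two-jet at $x$. Put $h_r=\chi_r(u'-u)$, where $\chi_r$ is a cutoff at scale $r$ equal to $1$ near $x$. Scaling at integer orders and interpolation give
$$\|h_r\|_{H^s}\le Cr^{3+n/2-s}\to0.$$
By locality, $R(u+h_r+w,x)=R(u'+w,x)$ for all $w$ and $r$. Applying (16) to $\Phi(w)=\arctan R(u+w,x)$ shows that $R(u+w,x)=R(u'+w,x)$ for $\gamma$-almost every $w$.

Let $\gamma_\varepsilon$ be $\gamma$ conditioned on $\|w\|_{\mathbb B}\le\varepsilon$. We can now define a function $\sigma$ on the manifold of two-jets by
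$$\sigma(j^2u(x))=\int R(u+w,x)\,\gamma_\varepsilon(\mathrm dw),$$
with value $0$ where the integral does not converge absolutely. Lemma 4 and the compact embedding give absolute convergence for almost every $x$. They also bound $\int|\sigma(j^2u)|$ when $u$ ranges over a compact subset of $C^2$.

Let $\mathcal V$ be the space of polynomials of degree at most two, restricted to $\mathcal X$. Every two-jet is realized by an element of $\mathcal V$, and the one of least $L^2$ norm depends continuously on the jet. So $\sigma$ is Borel.

*Averaging over a Lie group.* The group $G=SO(n+1)\ltimes\mathcal V$ acts on functions by $(O,v)\cdot u=u\circ O^{-1}+v$. The induced action on two-jets is transitive. Let $\kappa_\varepsilon$ be smooth probability densities for a right Haar measure on $G$, with supports shrinking to the identity. Put
$$\sigma_\varepsilon(\zeta)=\int_G\sigma(k\zeta)\kappa_\varepsilon(k)\,\mathrm dk,\qquad S_\varepsilon(e^u)=e^{-u}\sigma_\varepsilon(j^2u).$$

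Let $\zeta_0$ be the jet of the zero function at a point $x_0$. The function $k=(O,v)\mapsto\sigma(k\zeta_0)=\sigma(j^2v(Ox_0))$ is locally integrable by the preceding bound. Therefore
$$\sigma_\varepsilon(l\zeta_0)=\int_G\sigma(k\zeta_0)\kappa_\varepsilon(kl^{-1})\,\mathrm dk$$
is smooth in $l\in G$. Since $l\mapsto l\zeta_0$ is a surjective submersion, $\sigma_\varepsilon$ is smooth.

The rule $S_\varepsilon$ is homogeneous, and Fubini's theorem gives
$$\int e^{u'}S_\varepsilon(e^u)=\iint\Bigl\{\int e^{k\cdot u'+w}S(e^{k\cdot u+w})\Bigr\}\gamma_\varepsilon(\mathrm dw)\,\kappa_\varepsilon(k)\,\mathrm dk.$$
Hence $S_\varepsilon$ is proper. Taking $u'=u$ and using the continuity of $H$ shows that $H_\varepsilon(q):=\int qS_\varepsilon(q)$ tends to $H(q)$, uniformly on the compact orbit of $q$.

### A.3 Proof of Lemma 5: the concave generator

It remains to represent $H_\varepsilon$ by a concave $f_\varepsilon$. We use the classical Helmholtz symmetry condition of the calculus of variations (see [1]); for scoring rules on the line, compare [9, 14].

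Let $q=e^u$ be smooth, and let $A_uv$ be the derivative of $S_\varepsilon(e^{u+tv})$ at $t=0$. By propriety, $S_\varepsilon$ is the gradient of the concave functional $H_\varepsilon$. Thus the form $\int qwA_uv$, which is the second derivative of $H_\varepsilon$ in the directions $qv$ and $qw$, is symmetric and negative semidefinite.

Since $A_u$ has order at most two and $A_u1=0$, symmetry gives
$$A_uv=q^{-1}\operatorname{div}(q\,a\nabla v)$$
for a symmetric tensor $a$. Testing with rapidly oscillating functions of small support shows that $a\ge0$.

In local coordinates with volume density $m$, write $S_\varepsilon(e^u)=T(x,u_i,u_{ij})$. With summation over repeated indices,
$$a^{ij}=\frac{\partial T}{\partial u_{ij}},\qquad \frac{\partial T}{\partial u_i}=\frac1{qm}\,\partial_j(qm\,a^{ij}).\tag{17}$$
The left side of the second equation contains no third derivatives of $u$. Hence $(\partial a^{ij}/\partial u_{kl})\,u_{jkl}=0$ for all symmetric arrays $u_{jkl}$.

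Take $u_{jkl}=\xi_j\xi_k\xi_l$ and contract with $\xi_i$. This shows that $T$ is affine in $(u_{ij})$ along every line with direction $\xi\xi^\top$. So is $a^{ij}\eta_i\eta_j$, which is a directional derivative of $T$. Being nonnegative on the whole line, it is constant there. The matrices $\xi\xi^\top$ span the symmetric matrices, so $a=a(x,z)$ depends only on $x$ and $z=\nabla u$.

Comparing the coefficients of $u_{jk}$ in (17) now gives
$$2\,\frac{\partial a^{jk}}{\partial u_i}=\frac{\partial a^{ij}}{\partial u_k}+\frac{\partial a^{ik}}{\partial u_j}.$$
Permuting the indices shows that these three derivatives are equal. Therefore $a$ is the Hessian in $z$ of the smooth convex function
$$F(x,z)=\int_0^1(1-t)\langle a(x,tz)z,z\rangle\,\mathrm dt .$$

Put $f_\varepsilon(x,z)=S_\varepsilon(1)(x)-F(x,z)$. The functionals $H_\varepsilon(q)$ and $\int qf_\varepsilon(x,\nabla\log q)$ both have second derivative $-\int q\langle a\nabla v,\nabla v\rangle$ in the direction $qv$. They have the same value and first derivative at $q=1$. Integrating along the segment from $1$ to $q$ shows that they are equal. □
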